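\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\CAR}{CAR}
\DeclareMathOperator{\IRF}{IRF}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textbf{Why Do State-Dependent Local Projections Rank as They Do? A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
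\maketitle

\begin{abstract}
\citet{You2026} computes the errors that four local projection (LP) specifications
make in approximating the impulse responses of a quadratic autoregression. For every
shock size, the smallest error belongs to the specification with a squared shock and a
shock--proxy interaction. We give a short, self-contained proof of this theorem and of
its state-conditional companion, including all the closed-form losses. One substitution
in the model yields both the true response and the forecast of the outcome. After the
regressors are centered, one scalar ratio yields every impulse response coefficient of
all four LPs. The model is never solved forward, no system of normal equations is
solved, and no moment of the proxy is evaluated. The same argument extends the ranking
to quadratic vector autoregressions with a vector of proxies. (JEL C22, C32)
\end{abstract}

\section{Introduction}
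\label{sec:intro}

The effect of a macroeconomic shock may depend on its sign and on the conditions in
which it arrives. Applied work allows for this by adding interactions to the local
projection (LP) of \citet{Jorda2005}, either with the sign of the shock
\citep{BenZeev2023} or with a lagged observable \citep{Auer2021}. These regressions
are approximations, so it matters how far each one is from the true response.

\citet{You2026} settles this question for the quadratic autoregression (QAR) of
\citet{Aruoba2017}. That paper compares a linear LP (\textit{Linear}), a sign-interacted
LP (\textit{AsymLP}), a lag-interacted LP (\textit{LagLP}), and an LP with both a lag
interaction and a squared shock (\textit{Feas}). Its main result, Theorem~1, gives
their mean-squared errors conditional on the shock and shows that \textit{Feas} always
has the smallest. Its Theorem~2 gives the errors conditional on the state. The proof
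first expands the future outcome in all past and future shocks. It then uses five
propositions, one for the true response and one for each regression, and a lemma on
the covariance between outcome and state.

Our first contribution is a proof of both theorems that needs neither the expansion,
nor the four separate derivations, nor the lemma. It rests on two observations. The
date-$t$ forecast of the outcome equals the true response to the realized shock, plus a
term known at $t-1$. And in all four LPs, the regressors that carry the response can be
centered so that they are unpredictable at $t-1$ and orthogonal to every other
regressor. Each coefficient is therefore the slope of a one-variable regression
\emph{of the true response itself}. The complete argument is in
Appendices~\ref{app:forecast}--\ref{app:theorems} and invokes no result from the
literature.

Our second contribution is a by-product. \citet{You2026} introduces a multivariate
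model, the QVAR, but proves the two theorems only in the univariate case. Our proof
carries over to the QVAR, with any vector of predetermined proxies.

The ingredients have precedents. The form of our forecast is the simplest instance of
the fact, used by \citet{Andreasen2018}, that a pruned system is linear in an enlarged
state. The forecast identity \eqref{eq:forecast} is equivalent to the generalized
impulse response that \citet{Herbst2025} compute for the QAR, as reported in
\citet[Appendix~B]{You2026}. Orthogonalizing regressors goes back to
\citet{Frisch1933} and \citet{Lovell1963}. \citet[Propositions~12--13]{You2026} centers
the squared shock and conditions on date-$t$ information when studying standard errors.
Our last step, squaring the error, is also taken from that paper, though we do it once
for all specifications. What we add is the reduction of the whole comparison to one
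forecast identity and one ratio.

A related literature describes LP estimands in general models. \citet{Kolesar2025}
express the linear LP coefficient as a weighted average of marginal effects, and
\citet{Winkler2026} shows that lag interactions recover a projection of such averages
on the state. These formulas offer another route to \textit{Linear} and \textit{LagLP}.
They take the model's average structural function as an input, however, and they
concern regressors that are linear in the shock. \citet{Caravello2024} use even and odd
functions of the shock to separate sign from size effects, and we use parity in a
similar way. \citet{David2026} remove the predetermined part of a conditional mean by
multiplying it by an unpredictable shock, as we do. They assume that this mean is
linear in the shock, which in general fails in the QAR. Our proof needs no weight
functions or derivatives, and it treats regressors that are linear and nonlinear in the
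shock alike.

Section~\ref{sec:qar} presents the model and the forecast identity.
Section~\ref{sec:lp} gives the four population responses and the theorems.
Section~\ref{sec:qvar} covers the QVAR, and Section~\ref{sec:conclusion} concludes. The
Appendix contains the proofs.

\section{Forecasts and True Responses in the QAR Framework}
\label{sec:qar}

\subsection{Setup: QAR Model}

\noindent\textbf{Model.} The outcome $y_t$ and the latent state $s_t$ obey
\begin{equation}
\begin{aligned}
y_t&=\phi_1y_{t-1}+\phi_2s_{t-1}^2+(1+\gamma s_{t-1})\sigma u_t,\\
s_t&=\phi_1s_{t-1}+\sigma u_t,
\qquad u_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),
\end{aligned}
\label{eq:qar}
\end{equation}
with $|\phi_1|<1$ and $\sigma>0$. Let $\cF_t$ be generated by the shocks up to date $t$.

\begin{assumption}\label{ass:qar}
The data are the stationary solution of \eqref{eq:qar}, started in the infinite past.
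\end{assumption}

Thus $s_t$ is a centered Gaussian AR(1), and $y_t$ is a geometrically weighted sum of
stationary square-integrable terms. Both are $\cF_t$-measurable. Write $\mu_y=\EE[y_t]$,
$\sigma_y^2=\Var(y_t)$, $\sigma_s^2=\Var(s_t)$ and $\sigma_{sy}=\Cov(s_t,y_t)$. Since
$\sigma_y^2\ge\EE[\Var(y_t\mid\cF_{t-1})]\ge\sigma^2>0$, we may set
\[
\lambda=\sigma_{sy}/\sigma_y^2,\qquad
\sigma_{s|y}^2=\sigma_s^2-\sigma_{sy}^2/\sigma_y^2.
\]
These are the slope and the residual variance in the regression of $s_t$ on $(1,y_t)$.

\medskip
\noindent\textbf{True Impulse Responses.} Let $y_{t+h}(v)$ be the outcome when $u_t$ is
replaced by $v$ and all other shocks are unchanged. The conditional average response of
\citet{Goncalves2024} to a shock of size $\delta$ is
\[
\CAR_h=\EE\big[y_{t+h}(u_t+\delta)-y_{t+h}(u_t)\mid\cF_{t-1}\big].
\]
It will be expressed through the constants of \citet{You2026},
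\begin{equation}
\kappa_h=\sigma\phi_1^h,\qquad
a_h=\sigma\phi_1^h\Big(\gamma+2\phi_2\frac{1-\phi_1^h}{1-\phi_1}\Big),\qquad
q_h=\phi_2\sigma^2\frac{\phi_1^{h-1}-\phi_1^{2h-1}}{1-\phi_1},
\label{eq:constants}
\end{equation}
where $q_0=0$ and $\phi_1^0=1$ also when $\phi_1=0$.

\subsection{Why the Forecast Is Enough}

\begin{proposition}\label{prop:forecast}
Under Assumption~\ref{ass:qar}, for every $h\ge0$ the true response at $s_{t-1}=s$ is
\begin{equation}
\CAR_h(s,\delta)=\kappa_h\delta+a_hs\delta+q_h\delta^2.
\label{eq:car}
\end{equation}
Moreover, for some square-integrable, $\cF_{t-1}$-measurable $p_{h,t-1}$,
\begin{equation}
\EE[y_{t+h}\mid\cF_t]=p_{h,t-1}+\CAR_h(s_{t-1},u_t).
\label{eq:forecast}
\end{equation}
\end{proposition}

By \eqref{eq:forecast}, a regressor that is known at $t$ and unpredictable at $t-1$ has
the same covariance with $y_{t+h}$ as with the true response. The dynamics of the model
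play no further role.

\begin{remark}
In deriving the coefficients of \textit{AsymLP} and \textit{Feas}, \citet{You2026}
writes a decomposition like \eqref{eq:forecast} for $y_{t+h}$ itself, with a remainder
independent of $u_t$. That version omits products of current and future shocks, such as
the term $\gamma\sigma^2u_tu_{t+1}$ in $y_{t+1}$. The omission does not affect the
results, because conditioning on $\cF_t$ removes these products.
\end{remark}

\section{Ranking the Local Projections}
\label{sec:lp}

\subsection{Four Specifications, One Formula}

\noindent\textbf{Specifications.} Let $W_t$ be a vector of controls, and let
$S_t^+=\mathbf 1\{u_t>0\}$ and $S_t^-=1-S_t^+$. Each specification is the population
least-squares projection of $y_{t+h}$ on the terms listed below. Its impulse response
$\IRF_h^{spec}(\delta)$ is defined as in \citet{You2026}; our notation suppresses its
dependence on $y_{t-1}$.

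\begin{center}
\small
\begin{tabular}{lll}
\toprule
$spec$ & Fitted value & $\IRF_h^{spec}(\delta)$\\
\midrule
\textit{Linear} & $\beta u_t+\pi'W_t$ & $\beta\delta$\\[2pt]
\textit{AsymLP} & $\sum_{\pm}S_t^\pm(\alpha_\pm+\beta_\pm u_t+\pi_\pm'W_t)$
 & $\beta_+\delta$ if $\delta>0$, else $\beta_-\delta$\\[2pt]
\textit{LagLP} & $\beta_0u_t+\pi_0'W_t+y_{t-1}(\beta_1u_t+\pi_1'W_t)$
 & $(\beta_0+\beta_1y_{t-1})\delta$\\[2pt]
\textit{Feas} & $\theta_0+\theta_1u_t+\theta_2y_{t-1}u_t+\theta_3u_t^2+\pi'W_t$
 & $(\theta_1+\theta_2y_{t-1})\delta+\theta_3\delta^2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{assumption}[Controls]\label{ass:controls}
The regressors are square integrable, and $u_t$ is independent of $(y_{t-1},W_t)$.
\end{assumption}

This spells out the requirement in \citet{You2026} that the controls be independent of
the shock; see Remark~\ref{rem:controls}. The controls need not be predetermined, and
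they may differ across specifications.

\medskip
\noindent\textbf{Population Responses.} Let $m=\sqrt{2/\pi}\,/\,(1-2/\pi)$.

\begin{proposition}\label{prop:irf}
Under Assumptions~\ref{ass:qar} and~\ref{ass:controls},
\begin{equation}
\IRF_h^{spec}(\delta)=\kappa_h\delta+a_h\hat s_{t-1}\delta+q_h\,g(\delta),
\label{eq:irf}
\end{equation}
where $\hat s_{t-1}$ and $g$ depend on the specification as follows:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Linear & AsymLP & LagLP & Feas\\
\midrule
$\hat s_{t-1}$ & $0$ & $0$ & $\lambda(y_{t-1}-\mu_y)$ & $\lambda(y_{t-1}-\mu_y)$\\
$g(\delta)$ & $0$ & $m|\delta|$ & $0$ & $\delta^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

Every LP thus reports the true formula \eqref{eq:car} with two substitutes: a mean-zero
variable in place of the state, and an even function in place of the squared shock.

\begin{remark}[Joint independence]\label{rem:controls}
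The moment matrices in \citet{You2026} use independence of $u_t$ from the pair
$(y_{t-1},W_t)$. Independence from $W_t$ alone would not suffice. Take
$\phi_1=\phi_2=0$, $\sigma=\gamma=1$, $h=0$ and $W_t=\sgn(u_t)s_{t-1}$, which is
independent of $u_t$ because $s_{t-1}$ is symmetric. With $c=\sqrt{2/\pi}$, the
\textit{Feas} coefficients $\theta_2$ on $y_{t-1}u_t$ and $\omega$ on $W_t$ solve
$2\theta_2+c\omega=1$ and $c\theta_2+\omega=c$. Hence $\theta_2=(1-c^2)/(2-c^2)$ differs
from $a_0\lambda=1/2$, and the loss exceeds the value in Theorem~\ref{thm:shock} for
$\delta\ne0$.
\end{remark}

\subsection{Analytic Results}

Let $e_h^{spec}=\CAR_h(s_{t-1},u_t)-\IRF_h^{spec}(u_t)$. The three loss measures are
\begin{gather*}
\cL_h^{spec}(\delta)=\EE\big[(e_h^{spec})^2\mid u_t=\delta\big],\qquad
\cR_h^{spec}(s)=\EE\big[(e_h^{spec})^2\mid s_{t-1}=s\big],\\
D^{spec}=\Big(\sum_{h=0}^H\EE\big[(e_h^{spec})^2\big]\Big)^{1/2}.
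\end{gather*}
Since $u_t$ is independent of $\cF_{t-1}$, conditioning on $u_t=\delta$ means
substituting $\delta$ for $u_t$. Conditioning on $s_{t-1}=s$ leaves the law of $u_t$
unchanged and uses a fixed version of the law of $y_{t-1}$ given $s_{t-1}$. The next
three statements are Theorem~1, Corollary~1 and Theorem~2 of \citet{You2026}.

\begin{theorem}[Losses given the shock]\label{thm:shock}
Under Assumptions~\ref{ass:qar} and~\ref{ass:controls}, for all $h\ge0$ and
$\delta\in\RR$,
\begin{align*}
\cL_h^{Linear}(\delta)&=a_h^2\delta^2\sigma_s^2+q_h^2\delta^4,&
\cL_h^{AsymLP}(\delta)&=a_h^2\delta^2\sigma_s^2+q_h^2(\delta^2-m|\delta|)^2,\\
\cL_h^{LagLP}(\delta)&=a_h^2\delta^2\sigma_{s|y}^2+q_h^2\delta^4,&
\cL_h^{Feas}(\delta)&=a_h^2\delta^2\sigma_{s|y}^2.
\end{align*}
Consequently
\[
\cL_h^{Feas}(\delta)\le\cL_h^{LagLP}(\delta)\le\cL_h^{Linear}(\delta),\qquad
\cL_h^{Feas}(\delta)\le\cL_h^{AsymLP}(\delta),
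\]
and the gains over Linear are
\begin{align*}
\cL_h^{Linear}(\delta)-\cL_h^{LagLP}(\delta)&=a_h^2\delta^2\sigma_{sy}^2/\sigma_y^2,\\
\cL_h^{Linear}(\delta)-\cL_h^{AsymLP}(\delta)&=q_h^2\big(2m|\delta|^3-m^2\delta^2\big).
\end{align*}
\end{theorem}

\begin{corollary}[Unconditional ranking]\label{cor:uncond}
Under the same assumptions, for every $H\ge0$,
\[
D^{Feas}\le D^{LagLP}\le D^{Linear},\qquad D^{Feas}\le D^{AsymLP}.
\]
\end{corollary}

\begin{theorem}[Losses given the state]\label{thm:state}
Let $\nu_m=3-4m\sqrt{2/\pi}+m^2$ and
\[
\Xi(s)=\EE\big[\big(s_{t-1}-\lambda(y_{t-1}-\mu_y)\big)^2\mid s_{t-1}=s\big].
\]
Under Assumptions~\ref{ass:qar} and~\ref{ass:controls}, for all $h\ge0$ and $s\in\RR$,
\begin{align*}
\cR_h^{Linear}(s)&=a_h^2s^2+3q_h^2,&
\cR_h^{AsymLP}(s)&=a_h^2s^2+\nu_mq_h^2,\\
\cR_h^{LagLP}(s)&=a_h^2\Xi(s)+3q_h^2,&
\cR_h^{Feas}(s)&=a_h^2\Xi(s).
\end{align*}
Consequently
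\[
\cR_h^{LagLP}(s)-\cR_h^{Feas}(s)=3q_h^2\ge0,\qquad
\cR_h^{Linear}(s)-\cR_h^{AsymLP}(s)=(3-\nu_m)q_h^2\ge0.
\]
\end{theorem}

All eight losses come from one identity. Subtracting \eqref{eq:irf} from
\eqref{eq:car} gives
\begin{equation}
e_h^{spec}=\underbrace{a_h(s_{t-1}-\hat s_{t-1})\,u_t}_{\text{state error}}
+\underbrace{q_h\big(u_t^2-g(u_t)\big)}_{\text{curvature error}}.
\label{eq:error}
\end{equation}
The two errors are orthogonal whether we condition on the shock or on the state, so
their mean squares add.

\begin{remark}
At $u_t=\delta$, the error of \textit{Feas} is $a_h\delta(s_{t-1}-\hat s_{t-1})$, which
is orthogonal to $1$ and $y_{t-1}$. Hence \textit{Feas} minimizes $\cL_h(\delta)$ over
all responses of the form $A(\delta)+B(\delta)y_{t-1}$. This class also contains the
response of the \textit{Mixed} specification in \citet[Remark~5]{You2026}, which
combines sign and lag interactions.
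\end{remark}

\section{Multivariate Extension}
\label{sec:qvar}

\noindent\textbf{Model.} Now let $y_t,s_t\in\RR^n$ be the stationary solution of the
QVAR of \citet{You2026},
\begin{equation}
\begin{aligned}
y_t&=\Phi_1y_{t-1}+\Phi_2\vech(s_{t-1}s_{t-1}')+(1_n+\mathsf Gs_{t-1})\odot(Bu_t),\\
s_t&=\Phi_1s_{t-1}+Bu_t,\qquad u_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_n),
\end{aligned}
\label{eq:qvar}
\end{equation}
where $\Phi_1$ has spectral radius below one and $\odot$ is the entrywise product. Fix
an outcome $j$ and a shock $i$. Let $w_h'$ be row $j$ of $\Phi_1^h$, and let $B_i$ be
column $i$ of $B$. Define symmetric matrices $K_h$ by $K_0=0$ and
\[
s'K_{h+1}s=w_h'\Phi_2\vech(ss')+s'\Phi_1'K_h\Phi_1s\qquad\text{for all }s\in\RR^n.
\]
The counterparts of \eqref{eq:constants} are
\[
\kappa_h=w_h'B_i,\qquad
a_h=\mathsf G'(w_h\odot B_i)+2\Phi_1'K_hB_i,\qquad
q_h=B_i'K_hB_i.
\]

\noindent\textbf{Specifications.} Let $z_{t-1}$ be any $\cF_{t-1}$-measurable vector
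with finite, nonsingular variance. In the four LPs, use $y_{j,t+h}$ as the outcome and
$u_{it}$ as the shock. Replace each interaction with $y_{t-1}$ by interactions with all
coordinates of $z_{t-1}$. Set
\[
\hat s_{t-1}=\Cov(s_{t-1},z_{t-1})\Var(z_{t-1})^{-1}(z_{t-1}-\EE[z_{t-1}])
\]
for \textit{LagLP} and \textit{Feas}, and $\hat s_{t-1}=0$ otherwise. Keep $g$ as in
Proposition~\ref{prop:irf}.

\begin{proposition}\label{prop:qvar}
In model \eqref{eq:qvar}, suppose that the regressors are square integrable and that
$u_{it}$ is independent of $(z_{t-1},W_t)$. Then
$\CAR_h(s,\delta)=\kappa_h\delta+a_h's\delta+q_h\delta^2$. With
$\xi=a_h'(s_{t-1}-\hat s_{t-1})$,
\begin{align*}
\cL_h^{spec}(\delta)&=\delta^2\,\EE[\xi^2]+q_h^2\big(\delta^2-g(\delta)\big)^2,\\
\cR_h^{spec}(s)&=\EE[\xi^2\mid s_{t-1}=s]+q_h^2\,\EE\big[(u_{it}^2-g(u_{it}))^2\big].
\end{align*}
All rankings in Theorems~\ref{thm:shock}--\ref{thm:state} and
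Corollary~\ref{cor:uncond} continue to hold.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The ranking of \citet{You2026} has a simple source. In a pruned quadratic model, the
forecast contains the true response, and centered LP regressors pick up nothing else
from it. Each specification then pays separately for its substitute for the state and
for its substitute for the squared shock. \textit{Feas} uses the best linear substitute
for the first and has the second exactly, so it has the smallest loss at every shock
size, in one dimension or many.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:forecast}}
\label{app:forecast}

Let $b_0=0$ and $b_h=\phi_2(\phi_1^{h-1}+\dots+\phi_1^{2h-2})$ for $h\ge1$. By this
definition and \eqref{eq:constants},
\[
b_{h+1}=\phi_2\phi_1^h+\phi_1^2b_h,\qquad
a_h=\sigma(\gamma\phi_1^h+2\phi_1b_h),\qquad
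q_h=\sigma^2b_h.
\]
Let $M_h(y,s)$ be the expected outcome $h$ periods after \eqref{eq:qar} is started at
an arbitrary point $(y,s)$. We claim that $M_h(y,s)=\phi_1^hy+b_hs^2+d_h$ for a constant
$d_h$. This is clear for $h=0$. If it holds at $h$, then taking one step from $(y,s)$
with shock $v$ gives
\begin{multline}
M_h\big(\phi_1y+\phi_2s^2+(1+\gamma s)\sigma v,\ \phi_1s+\sigma v\big)\\
=\big[\phi_1^{h+1}y+b_{h+1}s^2+d_h\big]+\kappa_hv+a_hsv+q_hv^2.
\label{eq:step}
\end{multline}
Averaging over $v\sim\mathcal N(0,1)$ proves the claim at $h+1$, with $d_{h+1}=d_h+q_h$.

Now put $(y,s)=(y_{t-1},s_{t-1})$. Later shocks are independent of $\cF_t$, so
\eqref{eq:step} equals $\EE[y_{t+h}(v)\mid\cF_t]$ both at $v=u_t+\delta$ and at $v=u_t$.
The difference between these two values is
$\kappa_h\delta+a_hs_{t-1}\delta+q_h\delta^2+2q_h\delta u_t$, and conditioning on
$\cF_{t-1}$ gives \eqref{eq:car}. The value at $v=u_t$ is \eqref{eq:forecast}, with
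$p_{h,t-1}$ equal to the bracket. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:irf}}
\label{app:irf}

Write $u,s,y,W,S^\pm$ for $u_t,s_{t-1},y_{t-1},W_t,S_t^\pm$. Suppose that a nonzero
regressor $x$
\begin{enumerate}
\item[(i)] is orthogonal to all other regressors, and
\item[(ii)] is $\cF_t$-measurable with $\EE[x\mid\cF_{t-1}]=0$.
\end{enumerate}
By (i), its coefficient is $\EE[xy_{t+h}]/\EE[x^2]$. By (ii) and \eqref{eq:forecast},
this equals
\begin{equation}
\frac{\EE\big[x\,(\kappa_hu+a_hsu+q_hu^2)\big]}{\EE[x^2]}.
\label{eq:ratio}
\end{equation}

Let $\tilde y=y-\mu_y$ and $c=\EE|u|=\sqrt{2/\pi}$, and center the regressors as follows:
\begin{center}
\begin{tabular}{lll}
\toprule
 & Centered regressors & Other regressors\\
\midrule
\textit{Linear} & $u$ & $W$\\
\textit{LagLP} & $u,\ \tilde yu$ & $W,\ yW$\\
\textit{Feas} & $u,\ \tilde yu,\ u^2-1$ & $1,\ W$\\
\textit{AsymLP} & $S^+(u-c),\ S^-(u+c)$ & $S^\pm,\ S^\pm W$\\
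\bottomrule
\end{tabular}
\end{center}
This only shifts intercepts and rewrites a combination of $u$ and $yu$ in terms of $u$
and $\tilde yu$. It changes neither the fitted value nor the impulse response. Every
centered regressor satisfies (i) and (ii), because $u$ is independent of $(y,W)$ and of
$\cF_{t-1}$, while $S^+S^-=0$ and
\[
\EE[\tilde y]=\EE[u]=\EE[u^2-1]=\EE[u^3]=\EE[S^\pm(u\mp c)]=0.
\]

Since $\EE[s]=0$, only one term of the numerator in \eqref{eq:ratio} survives for each
of $x=u$, $\tilde yu$ and $u^2-1$. The three coefficients are
\[
\kappa_h,\qquad a_h\sigma_{sy}/\sigma_y^2=a_h\lambda,\qquad q_h.
\]
This proves \eqref{eq:irf} for \textit{Linear}, \textit{LagLP} and \textit{Feas}.

For $x=S^\pm(u\mp c)=\pm S^\pm(|u|-c)$, the term in $s$ again vanishes. As $S^\pm$ is
independent of $|u|$ and $\EE|u|^3=2c$, the ratio is
\[
\kappa_h\pm q_h\frac{\Cov(|u|,u^2)}{\Var(|u|)}
=\kappa_h\pm q_h\frac{2c-c}{1-c^2}=\kappa_h\pm mq_h.
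\]
The response of \textit{AsymLP} is therefore $\kappa_h\delta+q_hm|\delta|$.
\hfill$\square$

\subsection{Proof of Theorems~\ref{thm:shock}--\ref{thm:state} and
Corollary~\ref{cor:uncond}}
\label{app:theorems}

Square \eqref{eq:error}. The cross term is $2a_hq_h$ times the product of
$s_{t-1}-\hat s_{t-1}$ and $u_t(u_t^2-g(u_t))$. The first factor is
$\cF_{t-1}$-measurable with mean zero. The second is an odd function of $u_t$, so it
also has mean zero. By independence, the cross term vanishes on conditioning either on
$u_t$ or on $s_{t-1}$. Hence
\begin{align*}
\cL_h^{spec}(\delta)&=a_h^2\delta^2\,\EE\big[(s_{t-1}-\hat s_{t-1})^2\big]
 +q_h^2\big(\delta^2-g(\delta)\big)^2,\\
\cR_h^{spec}(s)&=a_h^2\,\EE\big[(s_{t-1}-\hat s_{t-1})^2\mid s_{t-1}=s\big]
 +q_h^2\,\EE\big[(u_t^2-g(u_t))^2\big].
\end{align*}
The two expectations involving $\hat s_{t-1}$ equal $\sigma_s^2$ and $s^2$ for
\textit{Linear} and \textit{AsymLP}, and $\sigma_{s|y}^2$ and $\Xi(s)$ for
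\textit{LagLP} and \textit{Feas}. For $g(\delta)=0$, $m|\delta|$ and $\delta^2$, the
last expectation equals $3$, $3-4mc+m^2=\nu_m$ and $0$, respectively. This gives all
eight losses, and subtraction gives the gaps.

The inequalities follow from $\sigma_{s|y}^2\le\sigma_s^2$ and $3-\nu_m=m(4c-m)>0$. The
latter holds because $m=c/(1-c^2)$ and $c^2=2/\pi<3/4$. Finally, integrating the
inequalities of Theorem~\ref{thm:shock} over $\delta\sim\mathcal N(0,1)$ and summing
over $h$ proves Corollary~\ref{cor:uncond}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:qvar}}

Let $M_h(y,s)$ now be the expected value of outcome $j$. We claim that
$M_h(y,s)=w_h'y+s'K_hs+d_h$, which is clear for $h=0$. Given the claim at $h$, one step
with shock vector $v$ turns the right side of \eqref{eq:step} into
\[
\big[w_{h+1}'y+s'K_{h+1}s+d_h\big]
+w_h'\big((1_n+\mathsf Gs)\odot(Bv)\big)+2s'\Phi_1'K_hBv+v'B'K_hBv.
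\]
Averaging over all of $v$ closes the induction. Averaging only over the coordinates
other than $v_i$ leaves a function of $(y,s)$ plus $\kappa_hv_i+a_h'sv_i+q_hv_i^2$. As
in Appendix~\ref{app:forecast}, we obtain \eqref{eq:car} and \eqref{eq:forecast}, with
$a_h's$ in place of $a_hs$, with $u_{it}$ in place of $u_t$, and with
$\sigma(\cF_{t-1},u_{it})$ in place of $\cF_t$.

An invertible affine transformation of $z_{t-1}$ changes neither the responses nor
$\hat s_{t-1}$, so assume $\EE[z_{t-1}]=0$ and $\Var(z_{t-1})=I$. The regressors
$z_{k,t-1}u_{it}$ are then mutually orthogonal and take the place of $\tilde yu$ in
Appendix~\ref{app:irf}. By \eqref{eq:ratio}, their coefficients are
$a_h'\EE[s_{t-1}z_{k,t-1}]$, so together they contribute $a_h'\hat s_{t-1}\delta$ to the
response. The other coefficients are computed as before. Thus
\[
e_h^{spec}=\xi u_{it}+q_h\big(u_{it}^2-g(u_{it})\big),
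\]
where $\xi$ is $\cF_{t-1}$-measurable with mean zero. Squaring as in
Appendix~\ref{app:theorems} gives the two loss formulas. For \textit{LagLP} and
\textit{Feas}, $\xi$ is the residual from projecting $a_h's_{t-1}$ on $z_{t-1}$, so
$\EE[\xi^2]\le\EE[(a_h's_{t-1})^2]$. Together with $\nu_m<3$, this gives the rankings.
\hfill$\square$

\end{document}
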